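# Near-Optimal Partial Protection in Mesh Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Partial protection asks for the cheapest capacity allocation that carries a demand and retains a fraction $q$ of it after any link failure. Kuperman, Modiano and Narula-Tam solved this problem by shortest paths for $q\le\frac12$, and gave a fast algorithm within a factor of two of optimal for $q>\frac12$. This paper reduces the factor to $1+\varepsilon$, for every fixed $\varepsilon>0$ and every $q$, with a randomized algorithm that succeeds with high probability. For a single demand in a network with $m$ links, unrestricted fractional capacities and polynomially bounded numerical data, the running time is $m^{1+o(1)}$. The same guarantees hold for any fixed number $k$ of simultaneous failures, and even for $k=o(\log m/\log\log m)$. The guaranteed fraction may depend on how many links fail.

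## I. INTRODUCTION

A dedicated backup path at least doubles the cost of a connection, yet many connections need only part of their rate while a link is being repaired. Partial protection lets a customer pay for just that part. To offer such a service, a provider must compute an inexpensive allocation whenever a demand arrives, so both the cost of the allocation and the time needed to find it matter.

Quantified grades of protection were proposed in [1], and multipath schemes for providing them were studied in [2]. Kuperman, Modiano and Narula-Tam [3] formulated the minimum-cost problem as a linear program. For $q\le\frac12$, they obtained an optimal solution from a shortest path and a shortest pair of disjoint paths. For $q>\frac12$, they proved that their disjoint path algorithm, PP-DPRA, costs at most twice the optimum.

Full protection against $k$ failures was studied earlier by Brightwell, Oriolo and Shepherd [4], who noted that it is solvable in polynomial time for fixed $k$ and gave a fast algorithm for the best allocation on disjoint paths. Adjiashvili [5] allowed some links to be immune to failure, and showed that one minimum-cost flow comes within a factor $k+1$ of the fractional optimum. Recently, Zhao, Tao and Xiao [6] solved the integer version exactly, in polynomial time when the demand and $k$ are both fixed.

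To our knowledge, a factor of $1+\varepsilon$ for general $q$ has been available only through general-purpose methods. The explicit linear program has $\Theta(m^{k+1})$ variables for fixed $k$. Multiplicative weights [7] and cutting planes [8] avoid writing it down, but their bounds allow on the order of $m$ or more searches of the network for a violated constraint. All of these time bounds are at least quadratic, even for one failure.

We obtain the factor $1+\varepsilon$ with high probability from polylogarithmically many minimum-cost flow computations, when $k$ and $\varepsilon$ are fixed and the data are polynomially bounded. With the flow algorithms of [9], [10], the total time is $m^{1+o(1)}$. The algorithm replaces the failure scenarios by a small random family of flow problems, called probes. It alternates between raising the allocation until it passes every probe and scaling the allocation down.

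The closest earlier technique is Lemma 1 of [6], which encodes $k$ failures by a tree of augmenting paths. We use that tree, and the argument that walks down it while avoiding a small cut. Reversed working paths also appear in the backup problems of [11]. The tree in [6] has one child for each path of an integral flow, and a fractional flow may need on the order of $m$ paths. Our main step is to show that, for fixed $k$ and $\varepsilon$, logarithmically many random paths suffice for all cuts at once if their lightly loaded portions are replaced by artificial arcs. The proof uses cut counting [12] on a subset of the nodes, an idea from graph sparsification [13]. The cost analysis uses a logarithmic potential of the kind familiar from online covering [14]. Convex-cost flows have previously served as update steps for multicommodity flow [15].

Section II gives the model, and Section III gives the linear program and the published results that we need. Section IV constructs the probes. Section V develops the algorithm, proves the main theorem and compares it with earlier bounds.

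## II. PARTIAL PROTECTION MODEL

Let $G=(V,E)$ be a directed network with $n$ nodes and $m\ge2$ links. Parallel links are allowed, and no node is isolated. A unit demand is to be sent from $s$ to $t$. An *allocation* $x\ge0$ buys capacity $x_e$ on each link $e$, at total cost $c\cdot x=\sum_e c_ex_e$. As in [3], capacities are fractional and have no upper bounds, traffic may be split, and traffic may be rerouted after a failure.

A set $M\subseteq E$ of links is *vulnerable*, and up to $k$ of these links may fail together, where $1\le k\le m$. The service is specified by grades
$$1=q_0\ge q_1\ge\dots\ge q_k>0 .$$
An allocation is *feasible* if, for every $F\subseteq M$ with $|F|\le k$, it supports an $s$–$t$ flow of value $q_{|F|}$ in $G-F$. The flow for $F=\emptyset$ is the working flow, and the rest of the allocation is spare capacity. The problem of [3] is the case $k=1$, $M=E$, $q_1=q$.

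A small example shows that disjoint paths cannot approach the optimum in that case when $q>\frac12$. Join $s$ to a node $v$ by two links of cost zero, and join $v$ to $t$ by $D\ge2$ links of cost one. A disjoint path routing has only two paths. Each needs capacity $q$, so the cost is at least $2q$. Spreading capacity evenly over the $D$ links costs only $\max\{1,qD/(D-1)\}$, which tends to $1$. In particular, the factor of two for PP-DPRA is tight at $q=1$.

## III. MINIMUM-COST PARTIAL PROTECTION

### A. Linear Program over Failure Cuts

We assume that there is an integer $C\ge2$ such that:

- every cost $c_e$ is an integer in $[0,C]$;
- the grades $q_j$ have a common denominator $Q\le C$.

A *cut* is a set $S\subset V$ that contains $s$ but not $t$. Let $\partial S$ be the set of links of $G$ leaving $S$, and write $x(B)=\sum_{e\in B}x_e$. A *failure cut* is a pair $(S,F)$ with $F\subseteq M\cap\partial S$ and $|F|\le k$. By the max-flow min-cut theorem and the monotonicity of the grades, the problem is to minimize $c\cdot x$ over $x\ge0$ subject to
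$$x(\partial S\setminus F)\ge q_{|F|}\qquad\text{for every failure cut }(S,F).\tag{1}$$

Two degenerate cases are easy to detect. A set $E'$ of links supports a feasible allocation exactly when every $\partial S$ contains a link of $E'\setminus M$ or at least $k+1$ links of $E'$. In that case, unit capacity on $E'$ is feasible. To check the condition, give capacity $1$ to the links of $E'\cap M$ and capacity $k+1$ to those of $E'\setminus M$, and ask for a flow of value $k+1$.

Taking $E'=E$ decides feasibility, and taking the links of cost zero finds a solution of cost zero if there is one. We may therefore assume that the instance is feasible and that, for some failure cut, all links of $\partial S\setminus F$ have positive cost. The optimum then satisfies
$$\mathrm{OPT}\ge q_k\ge 1/C.\tag{2}$$
Truncating capacities at $1$ preserves (1). For the analysis, we fix an optimal allocation $x^*$ with $x^*_e\le1$ for all $e$.

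### B. Two Published Results

**Fact 1** (van den Brand et al. [10, Theorem 1.1]). *In a graph with $m'$ arcs, integer demands and capacities bounded by $U'$, and integer costs bounded by $C'$, an exact integral minimum-cost flow can be computed deterministically in time $(m')^{1+o(1)}\log U'\log C'$.*

**Fact 2** (Karger and Stein [12]). *Let an undirected graph with nonnegative weights have at most $n$ nodes and global minimum cut $\lambda>0$. For every integer $\alpha\ge1$, at most $n^{2\alpha}$ bipartitions of its nodes have weight at most $\alpha\lambda$.*

## IV. PROBING FOR FAILURES

In this section we construct flow problems that each enforce many of the constraints (1). Every feasible allocation satisfies all of them, and Lemma 3 will let us select a small number that nearly imply feasibility.

### A. Skeletons and Probes

A *skeleton of order $j$*, where $0\le j\le k$, is a finite multiset $J$ of arcs on $V$ with two properties:

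- Each arc is labeled *real* or *virtual*. The real arcs are distinct links of $M$. A virtual arc may join any two nodes.
- Placing one unit on every arc gives net outflow $j$ at $s$, $-j$ at $t$, and $0$ elsewhere.

The empty set is a skeleton of order $0$. If $\mathrm{out}_J(S)$ and $\mathrm{in}_J(S)$ count the arcs of $J$ that leave and enter a cut $S$, then
$$\mathrm{out}_J(S)-\mathrm{in}_J(S)=j.\tag{3}$$

The *probe* $G_J$ is formed from $G$ by deleting the real arcs of $J$ and adding a reversed copy of every arc of $J$. The added arcs are called *free*, and the word "link" always refers to a member of $E$. An allocation $x$ *passes* $J$ if $G_J$ has an $s$–$t$ flow of value $q_j$ with capacity $x_e$ on each link and capacity $1$ on each free arc.

Lemma 1 shows that probes are valid constraints, even though virtual arcs need not exist in the network.

**Lemma 1.** *A feasible allocation passes every skeleton.*

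*Proof:* Let $x$ be feasible, let $J$ have order $j$, and let $S$ be a cut. If an arc of $J$ enters $S$, then a free arc of capacity $1\ge q_j$ leaves $S$ in $G_J$. Otherwise, by (3), exactly $j$ arcs of $J$ leave $S$. Let $F$ consist of the real ones. The capacity of $S$ in $G_J$ is $x(\partial S\setminus F)\ge q_{|F|}\ge q_j$. The max-flow min-cut theorem gives the required flow. ∎

We say that $J$ *fits* a failure cut $(S,F)$ if every arc of $J$ that leaves $S$ is a real arc belonging to $F$. By Lemma 2, a fitting skeleton of order $|F|$ enforces the constraint of $(S,F)$.

**Lemma 2.** *Suppose that a skeleton $J$ of order $j$ fits $(S,F)$. The arcs of $G_J$ leaving $S$ are the links of $\partial S\setminus F$ and exactly $|F|-j$ other arcs. Each of these other arcs is free or belongs to $F$.*

*Proof:* No link of $\partial S\setminus F$ is deleted. Of the links in $F$, exactly $|F|-\mathrm{out}_J(S)$ remain. Exactly $\mathrm{in}_J(S)$ free arcs leave $S$. By (3), these two numbers sum to $|F|-j$. ∎

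We call these $|F|-j$ arcs *exceptional*.

### B. Extending a Skeleton by Sampling

Fix $\theta\in(0,1)$ and put $\tau=\theta/(2k)$. Let $J$ be a skeleton of order $j<k$, and let $g$ be an acyclic $s$–$t$ flow of value $q_j$ in $G_J$.

A *random path* $P$ of $g$ starts at $s$ and repeatedly chooses an outgoing arc with probability proportional to its flow, until it reaches $t$. Induction along a topological order gives
$$\Pr[a\in P]=g_a/q_j\qquad\text{for every arc }a.\tag{4}$$
In particular, $g_a\le q_j$.

An arc $a$ of $G_J$ is *heavy* if $g_a\ge\tau q_j$ and $a$ is either free or a vulnerable link. We obtain $J\oplus P$ from $J$ as follows:

- For each heavy free arc of $P$, remove the arc of $J$ that it reverses.
- Add each heavy link of $P$ as a real arc.
- For each maximal nonempty subpath of $P$ without heavy arcs, add a virtual arc from its first node to its last node.

These changes have the same effect on net outflows as adding $P$. The real arcs stay distinct, because $P$ is simple and $G_J$ omits the real arcs of $J$. Hence $J\oplus P$ is a skeleton of order $j+1$, with at most $|J|+n$ arcs.

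Call a failure cut $(S,F)$ *deficient* for $(J,g)$ if $J$ fits it and
$$g(\partial S\setminus F)\le(1-\theta)q_j .$$
There may be exponentially many deficient failure cuts. Lemma 3 shows that a few random paths serve all of them.

**Lemma 3.** *Let $P_1,\dots,P_K$ be independent random paths of $g$, and let $\alpha=\lceil(2k+1)/\tau\rceil$. Except with probability at most*
$$n^{2\alpha}(m+1)^k e^{-\theta K/2},\tag{5}$$
*every failure cut that is deficient for $(J,g)$ is fitted by one of the skeletons $J\oplus P_i$.*

*Proof:* First consider one deficient $(S,F)$ and one random path $P$. Let $B$ consist of $\partial S\setminus F$ and the exceptional arcs that are not heavy. By Lemma 2, there are at most $k$ of the latter, and each is free or vulnerable and so carries less than $\tau q_j$. Thus
$$g(B)\le(1-\theta+k\tau)q_j=(1-\theta/2)q_j .$$
By (4), $P$ avoids $B$ with probability at least $\theta/2$.

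Suppose that it does. Then every arc of $P$ leaving $S$ is heavy and exceptional. Consequently, every new real arc leaving $S$ belongs to $F$. No new virtual arc leaves $S$, since the subpath that it replaces would contain a non-heavy arc leaving $S$. So $J\oplus P$ fits $(S,F)$.

Next, let $W$ consist of $s$, $t$ and the ends of all heavy arcs. Every arc added in forming $J\oplus P$ has both ends in $W$. For a failure cut that $J$ already fits, whether $J\oplus P$ fits it is therefore determined by $P$ and the pair $(S\cap W,F)$. We count the pairs that arise from deficient failure cuts.

List the nodes of $W$ in the order in which $P$ visits them. Define an undirected graph $\Gamma$ on $W$, where the weight of $\{u,v\}$ is the probability that $u$ and $v$ are consecutive in this list. The weight of a bipartition of $W$ is then the expected number of times that the list changes sides. The list starts at $s$ and contains any given node of $W$ with probability at least $\tau$. Hence the global minimum cut of $\Gamma$ is at least $\tau$.

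If $(S,F)$ is deficient, Lemma 2 and the bound $g_a\le q_j$ show that at most $(k+1)q_j$ units of $g$ leave $S$. The net flow out of $S$ is $q_j$, so at most $kq_j$ units enter $S$. By (4), the expected number of arcs of $P$ crossing $S$ in either direction is at most $2k+1$. This also bounds the weight of $(S\cap W,\,W\setminus S)$ in $\Gamma$.

By Fact 2, there are at most $n^{2\alpha}$ possibilities for $S\cap W$, which is the side containing $s$. There are at most $(m+1)^k$ possibilities for $F$. For each pair that arises, all $K$ paths fail with probability at most $(1-\theta/2)^K$. A union bound gives (5). ∎

## V. SOLUTION FOR ALL GRADES OF PROTECTION

We now use the probes to find an allocation of nearly minimum cost. Given $\varepsilon\in(0,1]$, define
$$\Lambda=\Big\lceil\ln\frac{mC}{\varepsilon}\Big\rceil,\qquad \eta=\frac1{\lceil10/\varepsilon\rceil},\qquad \rho=\max_{0\le j<k}\frac{q_{j+1}}{q_j},\qquad \theta=\max\{\eta,1-\rho\}.$$
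Note that $(1-\eta)\rho\le1-\theta$. For a sufficiently large absolute constant $A$, let
$$K=\lceil Ak^2\Lambda/\theta^2\rceil,\qquad N=1+K+\dots+K^k .$$
The algorithm will run $R$ rounds with $N$ probes in each. The remaining parameters are
$$\beta=\frac{\eta^2}{3N},\qquad \mu=\frac{\eta^2}{2mC^2},\qquad U=\frac{Q}{\beta\mu},\qquad R=\Big\lceil\eta^{-2}\ln\frac1\mu\Big\rceil .$$
The numbers $U$, $U\mu$ and $Uq_j$ are integers, and $1/(U\mu)\le\beta$.

Let $\mathcal X$ be the set of allocations whose entries are multiples of $1/U$ in $[\mu,1]$. For the analysis only, define on $\mathcal X$ the potential
$$\Phi(x)=\sum_{e\in E}c_ex^*_e\ln x_e .$$
Its values lie between $-\mathrm{OPT}\ln(1/\mu)$ and $0$.

### A. Repairing an Allocation

Given $x\in\mathcal X$ and a skeleton $J$ of order $j$, we raise $x$ so that it passes $J$. The idea is to charge nothing for existing capacity, and to charge the marginal price $c_e(1-x_e/z)$ at load $z>x_e$. We round these prices so that an ordinary minimum-cost flow suffices.

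Let $b_0=0$ and $b_{i+1}=\lfloor(1+\eta)b_i\rfloor+1$. For real $z$, let $\langle z\rangle$ be the smallest number $\beta b_i$ that is at least $z$. This function is nondecreasing, vanishes for $z\le0$, and satisfies
$$z\le\langle z\rangle\le(1+\eta)z+\beta\qquad(z\ge0).\tag{6}$$
It takes $O(\eta^{-1}\log(1/\beta))$ values on $[0,1]$.

For each link $e$ of $G_J$, let $h_e$ be the continuous function on $[0,1]$ with $h_e(0)=0$ and slope
$$c_e\,\langle1-Ux_e/i\rangle\quad\text{on }\big[(i-1)/U,\ i/U\big],\qquad i=1,\dots,U .$$
The slopes are nondecreasing, so $h_e$ is convex. The operation $\mathrm{Repair}(x,J)$ has two steps.

1. Give every arc of $G_J$ capacity $1$. Find an $s$–$t$ flow $f$ of value $q_j$ that minimizes $\sum_e h_e(f_e)$, where free arcs cost nothing.
2. Return $y$, where $y_e=\max\{x_e,f_e\}$ on the links of $G_J$ and $y_e=x_e$ on the other links.

The problem in Step 1 is feasible, by Lemma 1 applied to $x^*$. To solve it, replace each link by one parallel arc for each distinct slope. For a price $\beta b<1$, we have $\langle1-Ux_e/i\rangle\le\beta b$ exactly when $i\le Ux_e/(1-\beta b)$, where $b$ is one of $b_0,b_1,\dots$, so the breakpoints can be computed directly. Multiplying capacities by $U$ and slopes by $1/\beta$ gives an integer minimum-cost flow problem. We take an integral optimum, so that $y\in\mathcal X$. By construction, $y\ge x$ and $y$ passes $J$.

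Lemma 4 bounds the cost of a repair by the resulting gain in potential.

**Lemma 4.** *If $y=\mathrm{Repair}(x,J)$, then*
$$c\cdot y-c\cdot x\le(1+\eta)\big(\Phi(y)-\Phi(x)\big)+3\beta\,\mathrm{OPT}.$$

*Proof:* All sums below run over the links of $G_J$, since the other links do not change. Put $r_e=1-x_e/y_e$. Either $r_e=0$ or $f_e=y_e$, so
$$r_ef_e=y_e-x_e,\qquad 0\le r_e\le\ln(y_e/x_e).\tag{7}$$

If $f_e>0$, the left slope of $h_e$ at $f_e$ is $c_e\langle1-x_e/f_e\rangle\ge c_er_e$. To bound the right slope, observe that
$$1-\frac{x_e}{f_e+1/U}\le1-\frac{x_e}{y_e+1/U}\le r_e+\frac1{Uy_e}\le r_e+\beta .$$
By (6), if $f_e<1$, the right slope is at most $c_e\big((1+\eta)r_e+3\beta\big)$.

By Lemma 1, the problem in Step 1 has a feasible flow $f^*$ with $f^*_e\le x^*_e$ on every link. Since $f$ is optimal, the derivative of the objective at $f$ in the direction $f^*-f$ is nonnegative. Whichever sign $f^*_e-f_e$ has, the slope bounds show that link $e$ contributes at most
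$$c_er_e(f^*_e-f_e)+c_e(\eta r_e+3\beta)f^*_e$$
to this derivative. Summing and using $f^*_e\le x^*_e$ gives
$$\sum_e c_er_ef_e\le(1+\eta)\sum_e c_ex^*_er_e+3\beta\,\mathrm{OPT}.$$
The lemma now follows from (7). ∎

### B. Time-Efficient Algorithm

The algorithm maintains one allocation $x\in\mathcal X$. For a skeleton $J$ of order $j$, the procedure $\mathrm{Visit}(J)$ does the following.

1. Replace $x$ by $\mathrm{Repair}(x,J)$. If $j=k$, return.
2. With capacity $x_e$ on links and $1$ on free arcs, find a flow $g$ of value $q_j$ in $G_J$ that minimizes $\sum_a g_a$. This flow is acyclic.
3. Draw $K$ independent random paths $P_1,\dots,P_K$ of $g$, and form the skeletons $J\oplus P_i$.
4. Call $\mathrm{Visit}(J\oplus P_i)$ for $i=1,\dots,K$.

The *Partial Protection Probe-and-Repair Algorithm* (PP-PRA) first handles the degenerate cases of Section III-A. It then starts from the allocation $x^0$ with all entries equal to $\mu$. In round $i=1,\dots,R$, it shrinks the allocation by setting
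$$x_e\leftarrow\max\Big\{\mu,\ \frac{\lceil(1-\eta)Ux_e\rceil}{U}\Big\},\tag{8}$$
calls $\mathrm{Visit}(\emptyset)$, and records the result as $x^i$. It outputs the cheapest of $x^1,\dots,x^R$, divided by $1-\eta$.

Lemma 5 shows that the rounds are nearly optimal on average, and Lemma 6 shows that they are all nearly feasible.

**Lemma 5.** *For every outcome of the random choices,*
$$\frac1R\sum_{i=1}^R c\cdot x^i\le(1+5\eta)\,\mathrm{OPT}.$$

*Proof:* Let $\tilde x$ be the allocation just after (8) in round $i$. Then $\tilde x\in\mathcal X$ and
$$(1-\eta)x^{i-1}_e\le\tilde x_e\le(1-\eta)x^{i-1}_e+\mu .$$
By (2), $\mu\sum_ec_e\le\eta^2\mathrm{OPT}/2$. Therefore
$$c\cdot\tilde x\le(1-\eta)\,c\cdot x^{i-1}+\frac{\eta^2}{2}\mathrm{OPT},\qquad \Phi(\tilde x)\ge\Phi(x^{i-1})-\frac{\eta}{1-\eta}\mathrm{OPT}.$$
Add Lemma 4 over the $N$ repairs of the round, and use $3\beta N=\eta^2$. Together with the last two inequalities, this gives
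$$c\cdot x^i-(1-\eta)\,c\cdot x^{i-1}\le(1+\eta)\big(\Phi(x^i)-\Phi(x^{i-1})\big)+\Big(\frac{\eta(1+\eta)}{1-\eta}+\frac{3\eta^2}2\Big)\mathrm{OPT}.$$

Now sum over $i$. The left sides total
$$\eta\sum_{i=1}^R c\cdot x^i+(1-\eta)(c\cdot x^R-c\cdot x^0),$$
and the second term is nonnegative because $x^R\ge x^0$. The potential differences total at most $\mathrm{OPT}\ln(1/\mu)\le\eta^2R\,\mathrm{OPT}$. Dividing by $\eta R$, the average cost is at most
$$\Big(\eta(1+\eta)+\frac{1+\eta}{1-\eta}+\frac{3\eta}2\Big)\mathrm{OPT}.$$
Since $\eta\le\frac1{10}$, this is at most $(1+5\eta)\mathrm{OPT}$. ∎

**Lemma 6.** *With probability at least $1-m^{-2}$, the allocation $x^i/(1-\eta)$ is feasible for every $i=1,\dots,R$.*

*Proof:* Step 3 is executed at most $RN$ times. Conditional on all earlier choices, $J$ and $g$ are fixed at each execution, so Lemma 3 applies. Using $n\le2m$, $k\le m$ and $\theta\ge\eta\ge\varepsilon/11$, we have
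$$\ln\big(n^{2\alpha}(m+1)^k\big)=O(k^2\Lambda/\theta),\qquad \ln(m^2RN)=O\big(k(\Lambda+\ln A)\big),$$
with absolute implied constants. On the other hand, $\theta K/2\ge Ak^2\Lambda/(2\theta)$. For large enough $A$, the bound (5) is therefore at most $1/(m^2RN)$. So with probability at least $1-m^{-2}$, the conclusion of Lemma 3 holds at every execution. Assume that it does.

Suppose that, for some round $i$ and some failure cut $(S,F)$ with $|F|=\ell$,
$$x^i(\partial S\setminus F)<(1-\eta)q_\ell .\tag{9}$$
After (8), capacities only increase during the round. Hence $x^i$ passes every skeleton visited in round $i$, and every flow $g$ of that round satisfies $g_e\le x^i_e$ on links.

We claim that, for each $j\le\ell$, the round visits a skeleton of order $j$ that fits $(S,F)$. For $j=0$, take the empty skeleton. If $J$ is such a skeleton of order $j<\ell$, then its flow $g$ satisfies
$$g(\partial S\setminus F)<(1-\eta)q_\ell\le(1-\eta)\rho\,q_j\le(1-\theta)q_j .$$
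Thus $(S,F)$ is deficient for $(J,g)$, and one of the skeletons visited in Step 4 fits it. This proves the claim.

Let $J$ be the fitting skeleton of order $\ell$. By Lemma 2, the only arcs of $G_J$ leaving $S$ are the links of $\partial S\setminus F$. Since $x^i$ passes $J$, we have $x^i(\partial S\setminus F)\ge q_\ell$, contradicting (9). Hence $x^i/(1-\eta)$ satisfies (1). ∎

These lemmas yield the main result.

**Theorem 1.** *Consider a feasible instance on a directed network with $m$ links, integer costs in $[0,C]$, any set of vulnerable links, and grades $1=q_0\ge\dots\ge q_k>0$ with a common denominator at most $C$. For $\varepsilon\in(0,1]$, PP-PRA returns an allocation that always costs at most $(1+\varepsilon)\mathrm{OPT}$ and is feasible with probability at least $1-m^{-2}$.*

*It solves $O(\varepsilon^{-2}\Lambda K^k)$ minimum-cost flow problems with $O(km\Lambda/\varepsilon)$ arcs each, where*
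$$\Lambda=\lceil\ln(mC/\varepsilon)\rceil,\qquad K=O\!\left(\frac{k^2\Lambda}{\max\{\varepsilon,1-\rho\}^2}\right),\qquad \rho=\max_{j<k}\frac{q_{j+1}}{q_j}.$$
*Its running time is*
$$(m/\varepsilon)^{1+o(1)}\,\varepsilon^{-2}K^k(k\Lambda)^{O(1)}.$$
*In particular, the time is $m^{1+o(1)}$ when $\varepsilon$ is fixed, $C=m^{O(1)}$ and $k=o(\log m/\log\log m)$.*

*Proof:* Feasibility follows from Lemma 6. By Lemma 5, the ratio of the output cost to $\mathrm{OPT}$ is at most
$$\frac{1+5\eta}{1-\eta}\le1+7\eta\le1+\varepsilon .$$

There are $RN=O(\varepsilon^{-2}\Lambda K^k)$ visits, and each solves at most two minimum-cost flow problems. Both $\log(1/\beta)$ and $\log U$ are $O(k\Lambda)$. Each link therefore gives rise to $O(k\Lambda/\varepsilon)$ parallel arcs, and all scaled data are integers of $O(k\Lambda)$ bits. There are at most $kn$ free arcs. By Fact 1, each flow problem takes time $(m/\varepsilon)^{1+o(1)}(k\Lambda)^{O(1)}$.

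Drawing a path and building its skeleton and probe takes $O(km)$ operations, counting the drawing of a uniform random integer as one operation. We charge this work to the visit of that skeleton, which gives the time bound.

Under the final hypotheses, $K=(\log m)^{O(1)}$, and so $K^k=m^{o(1)}$. ∎

One more maximum flow extracts the working flow from the allocation. Likewise, one maximum flow gives the protection flow for any particular failure.

**Corollary 1.** *Theorem 1 also holds for undirected links, whose capacity is shared by the two directions, and when specified nodes other than $s$ and $t$ may be among the $k$ failures.*

*Proof:* Replace an undirected link $\{u,v\}$ by two new nodes $a,b$ and a link $(a,b)$ with the same cost and vulnerability. Add invulnerable links $(u,a)$, $(v,a)$, $(b,u)$ and $(b,v)$ of cost zero. Then split each node that may fail into an entry node and an exit node, joined by a vulnerable link of cost zero. When the auxiliary links are given capacity $1$, these replacements preserve the achievable flow values up to $1$ in every failure scenario. They also preserve cost, and they increase the size by a constant factor. ∎

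### C. Comparison of PP-PRA to Earlier Solutions

For the single-failure problem of [3], we have $k=1$ and $\rho=q$. Theorem 1 then gives time
$$\frac{(m/\varepsilon)^{1+o(1)}\,\Lambda^{O(1)}}{\varepsilon^{2}\max\{\varepsilon,1-q\}^{2}} .$$
The table compares the guarantees for fixed $k$ and $\varepsilon$ and polynomially bounded data.

| Method | Setting | Cost ratio | Work |
|---|---|---|---|
| Three paths [3] | $k=1$, $M=E$, $q\le\frac12$ | $1$ | shortest paths |
| PP-DPRA [3] | $k=1$, $M=E$, $q>\frac12$ | $2$ | shortest disjoint paths |
| Flow of value $k+1$ [5] | all grades equal to $1$ | $k+1$ | one minimum-cost flow |
| Explicit linear program [3], [4] | general | $1$ | $O(m^{k+1})$ variables |
| Multiplicative weights [7] | general | $1+\varepsilon$ | $O(m\log m)$ searches over (1) |
| PP-PRA (randomized) | general | $1+\varepsilon$ | $m^{1+o(1)}$ time |

In the setting of the first row, the exact solution of [3] remains preferable. Our comparison is asymptotic: the constants in PP-PRA and in Fact 1 are large, and we report no simulations.

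## VI. CONCLUSION AND FUTURE DIRECTIONS

For a single demand with polynomially bounded data, fractional partial protection can be computed within any fixed factor $1+\varepsilon$ of minimum cost in randomized almost-linear time. This replaces the factor of two for $q>\frac12$, and it extends to graded protection against any fixed number of link or node failures.

Randomness enters only through Lemma 3, so a comparably small and fast deterministic choice of paths would derandomize the algorithm. It would also be useful to reduce the dependence on $\varepsilon$ and $k$, and to find probes for several demands that share their spare capacity.
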